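# Operator-norm AFEM for parameter estimation with arbitrarily many parameters and observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least-squares estimation of a source term in a linear or monotone semilinear elliptic equation on a Lipschitz polygon or polyhedron. Known product estimators for the parameter error involve one auxiliary problem per parameter and per observation. We replace these problems by operator norms and show that such norms can be minimized adaptively. For a family of loads given by a linear map on $\mathbb R^n$, or by $L^2$ on a union of initial cells, a randomized algorithm builds bisection meshes that are instance optimal for the worst-case residual estimator. The constants are independent of $n$, and the number of solves is polylogarithmic. In the $L^2$ case the optimality holds for the true error of the solution operator. For a strongly convex reduced functional with Lipschitz gradient, we obtain a gradient method that reaches a given parameter accuracy with high probability. Its meshes have quasi-minimal size for our product estimator, up to an additive term independent of the accuracy. With exact solves and a fixed condition number, the accumulated number of unknowns is larger only by logarithmic factors.

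**Keywords.** Adaptive finite element methods, parameter estimation, instance optimality, matrix multiplicative weights.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron. We wish to recover the parameter $p$ in

$$-\operatorname{div}(A\nabla u)=f(u)+b_0+Bp\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}$$

from data $y\in Z$, by minimizing

$$\hat J(p):=\frac12\|Cu(p)-y\|^2+\frac\alpha2\|p\|^2 \tag{1.2}$$

over a nonempty closed convex set $Q_{\rm ad}\subset Q$. Here $Q$ and $Z$ are real Hilbert spaces, $B:Q\to L^2(\Omega)$ and $C:L^2(\Omega)\to Z$ are bounded and linear, $b_0\in L^2(\Omega)$, and $\alpha\ge0$.

The discrete parameter usually converges faster than the discrete state does in the energy norm. For a linear equation and finite dimensions $n_Q$, $n_Z$, Becker, Innerberger and Praetorius [2] capture this by a product of energy estimators and prove optimal rates. Their adaptive finite element method (AFEM) solves $1+n_Q+n_Z$ problems per mesh, and its optimality constant depends on $n_Q$ and $n_Z$. They leave open what should replace these problems when $\dim Q=\infty$ [2, Remark 6]. Becker [1] uses such an estimator in a perturbed gradient method for nonlinear equations, and asks for rates in terms of the accumulated number of unknowns.

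The multigoal method of [3] needs only two solves per mesh, but it cycles through the goals, and its constants depend on their number. For a distributed control, optimality in $L^2$ is shown in [4], following [5]. That result needs a convex domain, mildly graded meshes and a fine initial mesh.

We remove the dependence on the dimensions from the mesh size and make it polylogarithmic in the number of solves. The sums over parameters and observations become suprema over the unit balls of $Q$ and $Z$. This gives an error bound easily, and a related constant is computed on a given mesh in [8]. The difficulty is to find a good mesh. A supremum is not a sum of local indicators, and refining for the worst load may leave many equally bad loads untouched.

Theorem 4.1 solves this problem for arbitrary finite-dimensional linear families of loads and for $L^2$ on a union of initial cells. Its meshes are *instance optimal*: no mesh that is smaller by a fixed factor is better by more than a fixed factor. For one load or one goal in two dimensions, this property is known from [6, 7]. To our knowledge, no earlier adaptive method is optimal in operator norm uniformly in the family, even in the sense of rates.

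Theorem 5.1 applies this to (1.2), under the convexity and smoothness hypothesis used in [1]. It answers the question of [2] for parameters in $L^2$. For (1.1), it also gives rates in the accumulated number of unknowns, up to logarithms. For $f\neq0$ the gain over the energy rate is that of $L^2$ duality.

Several ingredients come from elsewhere. Exponential matrix weights and their evaluation by random projection are taken from semidefinite programming [9]. Our marking, and its combination with these weights, is modelled on outlier filtering in robust statistics [10]. The marking is also related to the modified errors of tree approximation [11]. The comparison with an arbitrary mesh rests on an argument of Stevenson [12].

Section 2 fixes the setting. Section 3 derives the estimator and shows in which sense it is sharp. Section 4 constructs the meshes, Section 5 analyzes the gradient method, and Section 6 lists what remains open.

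## 2. The problem and its discretization

Let $h_0$ be a conforming simplicial mesh satisfying the matching condition of [13]. Let $\mathcal H$ be the set of its conforming refinements by newest vertex bisection. For $h\in\mathcal H$, let $\mathcal K_h$ be the set of cells and $\mathcal B_h$ the set of all simplices bisected on the way from $h_0$ to $h$. We put

$$|h|:=\#\mathcal B_h=\#\mathcal K_h-\#\mathcal K_{h_0},\qquad h_K:=|K|^{1/d}.$$

The overlay $h\vee k\in\mathcal H$ satisfies $\mathcal B_{h\vee k}=\mathcal B_h\cup\mathcal B_k$. To *refine* a set of marked cells means to pass to the coarsest conforming refinement in which they are bisected. If $h$ arises from $h_0$ by refining sets $\mathcal M_1,\mathcal M_2,\dots$ in turn, then [13]

$$|h|\le C_{\rm cl}\sum_i\#\mathcal M_i. \tag{2.1}$$

The matrix $A$ is symmetric, positive definite and constant on each cell of $h_0$. The function $f\in C^1(\mathbb R)$ has a bounded Lipschitz derivative $f'\le0$.

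Let $V=H^1_0(\Omega)$, $a(v,w)=(A\nabla v,\nabla w)$ and $\|v\|_V^2=a(v,v)$. Let $V_h\subset V$ be the Lagrange space of fixed degree $m\ge1$. For a load $g\in L^2(\Omega)$, we denote by $Sg\in V$ the solution of $a(Sg,\cdot)=(g,\cdot)$ and by $S_hg\in V_h$ its Galerkin approximation. We write $E_h:=S-S_h$.

The state and the adjoint state are the unique solutions of

$$\begin{aligned}u&=Sg^u,& g^u(p)&:=f(u)+b_0+Bp,\\ z&=Sg^z,& g^z(p)&:=f'(u)z+C^*(Cu-y).\end{aligned} \tag{2.2}$$

Replacing $S$ by $S_h$ defines $u_h$, $z_h$, $g_h^u$, $g_h^z$ and $\hat J_h$. The gradients are

$$\nabla\hat J(p)=\alpha p+B^*z,\qquad \nabla\hat J_h(p)=\alpha p+B^*z_h. \tag{2.3}$$

As in [1], we assume that, with $0<\mu\le1\le L$,

$$\hat J\text{ is }\mu\text{-strongly convex and }\nabla\hat J\text{ is }L\text{-Lipschitz on }Q_{\rm ad}. \tag{2.4}$$

This always holds if $f=0$ and $\alpha>0$. By (3.10) below, it also holds if $Q_{\rm ad}$ is bounded and $\alpha$ is large enough. Let $\kappa:=L/\mu$, let $p^*$ be the minimizer, and let $g^u_*$, $g^z_*$ be its loads. We fix $p_0\in Q_{\rm ad}$ and a bound $R$ for $\|p\|$ on $\{p\in Q_{\rm ad}:\hat J(p)\le\hat J(p_0)\}$.

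Constants in statements about $S$ and $S_h$ depend only on $\Omega$, $A$, $h_0$ and $m$. In statements about (1.1)–(1.2) they may also depend on $f$ and on upper bounds for $\|B\|$, $\|C\|$, $\|b_0\|$, $\|y\|$, $\alpha$ and $R$. They do not otherwise depend on $\dim Q$, $\dim Z$, $\mu$ or $L$. The algorithms use upper bounds for these constants. Integrals, discrete solves and operations in $Q$ and $Z$ are taken to be exact.

## 3. A posteriori error estimation

For $K\in\mathcal K_h$ let

$$\rho_h(K;g)^2:=h_K^2\|g+\operatorname{div}(A\nabla S_hg)\|_K^2+h_K\|[A\nabla S_hg\cdot n_K]\|^2_{\partial K\cap\Omega}.$$

For $\mathcal U\subset\mathcal K_h$ and a finite tuple $\mathbf g=(g_i)$ of loads, we set

$$\rho_h(\mathcal U;\mathbf g)^2:=\sum_i\sum_{K\in\mathcal U}\rho_h(K;g_i)^2 .$$

We omit $\mathcal U$ if it is $\mathcal K_h$, and $\mathbf g$ if it is clear. Norms of tuples are Euclidean sums.

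Let $h'$ refine $h$. Put $\mathcal U=\mathcal K_h\cap\mathcal K_{h'}$, $\mathcal R=\mathcal K_h\setminus\mathcal K_{h'}$ and $\mathsf d=\|S_{h'}\mathbf g-S_h\mathbf g\|_V$. Stability, reduction and (discrete) reliability read

$$\begin{gathered}|\rho_{h'}(\mathcal U)-\rho_h(\mathcal U)|\le C_{\rm a}\mathsf d,\qquad \rho_{h'}\le\big(\rho_h^2-(1-2^{-1/d})\rho_h(\mathcal R)^2\big)^{1/2}+C_{\rm a}\mathsf d,\\ \mathsf d\le C_{\rm a}\rho_h(\mathcal R),\qquad \|E_h\mathbf g\|_V\le C_{\rm a}\rho_h .\end{gathered} \tag{3.1}$$

For one load see [14, 15]. Minkowski's inequality extends these estimates to tuples with the same constant. We also use the standard equivalence [14]

$$\rho_h(g)\simeq\|E_hg\|_V+\operatorname{osc}_h(g),\qquad \operatorname{osc}_h(g)^2:=\sum_Kh_K^2\min_{P\in\mathbb P_{m-1}}\|g-P\|_K^2. \tag{3.2}$$

Inverse estimates give $\rho_h(g)^2\lesssim\sum_Kh_K^2\|g\|_K^2+\|g\|_{V'}^2$. With Poincaré's inequality we obtain a constant $C_{\rm b}$ such that

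$$\rho_h(g)\le C_{\rm b}\|g\|,\qquad \rho_{h'}(g_0)\le C_{\rm b}\,t\,\|g_0\|. \tag{3.3}$$

Here $g$ is arbitrary, while $g_0$ has mean zero on each cell of $h$ and vanishes on those with $h_K>t$.

**Lemma 3.1.** *Let $C_{\rm m}:=1+C_{\rm a}^2$. The following hold for every tuple of loads.*

*(a) If $h'$ refines $h$, then $\rho_{h'}\le C_{\rm m}\rho_h$.*

*(b) For all $h,k\in\mathcal H$ we have $\rho_h\le C_{\rm m}\big(\rho_k+\rho_h(\mathcal K_h\cap\mathcal B_k)\big)$.*

*(c) Suppose that each of $j$ successive refinements satisfies $\rho_h(\mathcal R)^2\ge\vartheta\rho_h^2$ with $\vartheta>0$. Then the final estimator is at most $C_\vartheta q_\vartheta^j$ times the initial one, where $C_\vartheta$ and $q_\vartheta<1$ are independent of the tuple.*

*Proof:* Part (a) follows from the second and third estimates in (3.1). For (b) take $h'=h\vee k$, so that $\mathcal R=\mathcal K_h\cap\mathcal B_k$. Then

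$$\rho_h\le\rho_h(\mathcal R)+\rho_h(\mathcal U)\le(1+C_{\rm a}^2)\rho_h(\mathcal R)+\rho_{h'},$$

and $\rho_{h'}\le C_{\rm m}\rho_k$ by (a).

In (c), Young's inequality gives $\rho_{h'}^2\le(1-\beta)\rho_h^2+\Gamma\mathsf d^2$ with $\beta,\Gamma>0$ depending on $\vartheta$. Galerkin orthogonality gives $\mathsf d^2=\|E_h\mathbf g\|_V^2-\|E_{h'}\mathbf g\|_V^2$. Hence $\rho_h^2+\Gamma\|E_h\mathbf g\|_V^2$ contracts with the factor $1-\beta/(1+\Gamma C_{\rm a}^2)$. □

A *family of loads* is a linear map $D:H\to L^2(\Omega)$ of one of two types:

- $H=\mathbb R^n$ with the Euclidean norm, and $D$ is arbitrary.
- $H=L^2(\Omega_D)$, where $\Omega_D$ is a union of cells of $h_0$, and $D$ is the extension by zero.

We define

$$\omega_h(D):=\sup_{\|q\|\le1}\rho_h(Dq),\qquad N(D,t):=\min\{|k|:k\in\mathcal H,\ \omega_k(D)\le t\}. \tag{3.4}$$

A single load is a family with $n=1$. The identity $I$ of $L^2(\Omega)$ is a family of the second type, and $\omega_h(D)\le\|D\|\,\omega_h(I)$. Lemma 3.1(c), applied to uniform bisection, gives an $s_0>0$ with

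$$N(I,t)\lesssim t^{-1/s_0},\qquad 0<t\le1. \tag{3.5}$$

Since $(Dq,E_hg)=a(E_hDq,E_hg)$, we have the duality estimate

$$\|D^*E_hg\|\le C_{\rm a}^2\,\omega_h(D)\,\rho_h(g). \tag{3.6}$$

For the second type, $\omega_h$ is equivalent to a true error, without oscillation.

**Lemma 3.2.** *If $H=L^2(\Omega_D)$, then*

$$\max_{K\subset\Omega_D}h_K\le\omega_h(D),\qquad \omega_h(D)^2\simeq\|E_hD\|_{H\to V}^2=\|D^*E_hD\|. \tag{3.7}$$

*Proof:* On the reference simplex fix a nonzero smooth function with compact support that is orthogonal to $\mathbb P_m$. Transport it to $K\subset\Omega_D$ and normalize it in $L^2$. The resulting load $g$ has $S_hg=0$, so $\rho_h(g)=h_K$. Moreover,

$$\|E_hg\|_V=\|g\|_{V'}\ge 1/\|g\|_V\gtrsim h_K .$$

Thus $\operatorname{osc}_h(Dq)\le\max_{K\subset\Omega_D}h_K\lesssim\|E_hD\|_{H\to V}$ for $\|q\|\le1$, and (3.2) gives the equivalence. The equality follows from $(Dq,E_hDq)=\|E_hDq\|_V^2$. □

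We treat the parameter estimation problem in two cases.

**(L)** $f=0$, and $D_Q:=B$ and $D_Z:=C^*$ are families of loads.

**(N)** $f$ is as in Section 2, the spaces $Q$, $Z$ and the bounded operators $B$, $C$ are arbitrary, and $D_Q:=D_Z:=I$.

The estimator and its counterpart at the exact solution are

$$\begin{aligned}\eta_h(p)&:=\omega_h(D_Z)\,\rho_h(g_h^u(p))+\omega_h(D_Q)\,\rho_h(g_h^z(p)),\\ \eta_k^*&:=\omega_k(D_Z)\,\rho_k(g_*^u)+\omega_k(D_Q)\,\rho_k(g_*^z).\end{aligned} \tag{3.8}$$

**Lemma 3.3. (Error in gradient and loads)** *Let $\|p\|,\|\tilde p\|\le R$. In both cases the continuous and discrete loads are uniformly bounded in $L^2(\Omega)$, and*

$$\|\nabla\hat J(p)-\nabla\hat J_h(p)\|+\|g^u(p)-g_h^u(p)\|+\|g^z(p)-g_h^z(p)\|\le C_{\rm r}\,\eta_h(p), \tag{3.9}$$

$$\|g^u(p)-g^u(\tilde p)\|+\|g^z(p)-g^z(\tilde p)\|\lesssim\|p-\tilde p\|. \tag{3.10}$$

*Proof:* Testing each equation with its solution and using $f'\le0$ bounds $u,u_h,z,z_h$ in $V$. This bounds the loads. Since $d\le3$, we also have $\|z\|_{L^\infty}\lesssim\|g^z\|\lesssim1$ [16, Theorem 8.16].

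In case (L) we have $g^u=g_h^u$ and

$$g^z-g_h^z=C^*CE_hg_h^u,\qquad B^*(z-z_h)=B^*S(g^z-g_h^z)+B^*E_hg_h^z .$$

So (3.9) follows from (3.6).

In case (N) put $\bar u=Sg_h^u$ and $\bar z=Sg_h^z$. By (3.6), $\|\bar u-u_h\|+\|\bar z-z_h\|\lesssim\eta_h(p)$. Since $f$ is nonincreasing,

$$\|u-\bar u\|_V^2=(f(u)-f(u_h),u-\bar u)\le(f(\bar u)-f(u_h),u-\bar u).$$

Hence $\|u-u_h\|$ and $\|g^u-g_h^u\|$ are $\lesssim\eta_h(p)$. Next,

$$g^z-g_h^z=\big[(f'(u)-f'(u_h))z+C^*C(u-u_h)\big]+f'(u_h)(z-z_h). \tag{3.11}$$

The bracket has norm $\lesssim\|u-u_h\|$. We insert (3.11) into $\|z-\bar z\|_V^2=(g^z-g_h^z,z-\bar z)$, split $z-z_h=(z-\bar z)+(\bar z-z_h)$, and use $f'\le0$. This gives $\|z-\bar z\|_V\lesssim\eta_h(p)$, and so $\|z-z_h\|\lesssim\eta_h(p)$. Now (2.3) and (3.11) yield (3.9).

Finally, monotonicity gives $\|u(p)-u(\tilde p)\|_V\lesssim\|p-\tilde p\|$. Write (3.11) with $u(\tilde p),z(\tilde p)$ in place of $u_h,z_h$, and test with $z(p)-z(\tilde p)$. This gives the same bound for the adjoint states, and (3.10) follows. □

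On a particular mesh the parameter error may be small by cancellation. The next result shows that, for the linear unconstrained problem, the products describe exactly the accuracy that survives every enlargement of the space.

**Proposition 3.1.** *Let $f=0$, $Q_{\rm ad}=Q$ and $\alpha>0$. For a finite-dimensional space $W\subset V$, let $p_W$ be the discrete minimizer and $r_W=Cu_W(p_W)-y$ its residual. Let $r^*=Cu(p^*)-y$. Then, with constants that also depend on $\alpha$,*

$$\sup_{W\supset V_k}\big(\|p^*-p_W\|+\|r^*-r_W\|\big)\simeq\|E_kC^*\|_{Z\to V}\|E_kg_*^u\|_V+\|E_kB\|_{Q\to V}\|E_kg_*^z\|_V .$$

By (3.2), the right-hand side is $\eta_k^*$ of case (L) with the oscillation terms left out.

*Proof:* Put $F_W=CS_WB$. Subtracting the optimality conditions gives

$$\begin{pmatrix}\alpha&F_W^*\\-F_W&1\end{pmatrix}\begin{pmatrix}p_W-p^*\\r_W-r^*\end{pmatrix}=\begin{pmatrix}B^*E_Wg_*^z\\-CE_Wg_*^u\end{pmatrix}.$$

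The block operator is bounded and coercive, uniformly in $W$. It therefore suffices to show, for any two loads $g,g'$, that

$$\tfrac12\|E_kg\|_V\|E_kg'\|_V\le\sup_{W\supset V_k}|a(E_Wg,E_Wg')|\le\|E_kg\|_V\|E_kg'\|_V .$$

The upper bound is the best approximation property. For the lower bound we may assume that $v=E_kg$ and $w=E_kg'$ are unit vectors with $a(v,w)\ge0$. For $W=V_k+\operatorname{span}(v-w)$ we get $E_Wg=E_Wg'=(v+w)/2$, whose squared norm is at least $1/2$. □

## 4. Refinement in operator norm

We refine for many different tuples of loads in turn, and we must bound the total refinement independently of their number. To this end, every simplex that bisection can produce carries a weight $w_K\in[0,1]$, initially zero. The routines below modify the current mesh $h$ and the weights, and both are kept between calls. Let $\theta:=1/(32C_{\rm m}^2)$.

---

**Algorithm 1** REDUCE$(\mathbf g,\tau)$

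(1) Compute numbers $\varphi_K$, $K\in\mathcal K_h$, with

$$\tfrac12\rho_h(K;\mathbf g)^2\le\varphi_K\le2\rho_h(K;\mathbf g)^2. \tag{4.1}$$

(2) Put $\varphi=\sum_K\varphi_K$. **If** $\varphi\le2\tau^2$, **then** STOP.

(3) Find the smallest $t>0$ for which $\mathcal M:=\{K\in\mathcal K_h:w_K+t\varphi_K\ge1\}$ satisfies $\sum_{K\in\mathcal M}\varphi_K\ge\theta\varphi$.

(4) Replace $w_K$ by $\min\{1,w_K+t\varphi_K\}$ for $K\in\mathcal K_h$, refine $\mathcal M$, and go to (1).

---

A cell is bisected as soon as its weight reaches one. All current cells therefore have weight below one, and step (3) is well defined.

**Lemma 4.1.** *(a) A call that starts with estimator $\rho$ ends with $\rho_h(\mathbf g)\le2\tau$ after $O(\log(2+\rho/\tau))$ passes.*

*(b) Consider any sequence of calls, possibly with other refinements in between. If $k\in\mathcal H$ satisfies $\rho_k(\mathbf g)\le\tau/(2C_{\rm m})$ for the arguments of every call, then all calls together mark at most $|k|/\theta$ cells.*

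*Proof:* By (4.1), we have $\rho_h\le2\tau$ at termination and $\rho_h>\tau$ whenever step (3) is reached. Also $\rho_h(\mathcal M)^2\ge\frac\theta4\rho_h^2$. Thus (a) follows from Lemma 3.1(c).

For (b), consider one execution of steps (3) and (4), and put $\mathcal R=\mathcal K_h\cap\mathcal B_k$. Since $\rho_k\le\rho_h/(2C_{\rm m})$, Lemma 3.1(b) gives $\rho_h(\mathcal R)\ge\rho_h/(2C_{\rm m})$. Hence

$$\sum_{K\in\mathcal R}\varphi_K\ge\frac{\varphi}{16C_{\rm m}^2}=2\theta\varphi .$$

By the minimality of $t$, the cells with $w_K+t\varphi_K>1$ contribute less than $\theta\varphi$ to $\varphi$. Every other cell gains exactly $t\varphi_K$. So the weight on $\mathcal B_k$ grows by at least $\theta t\varphi$, while the total weight grows by at most $t\varphi$.

The weight on $\mathcal B_k$ never exceeds $|k|$. The total weight is therefore at most $|k|/\theta$, and every marked cell contributes one to it. □

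The next routine chooses the tuples. It gives exponentially large weight to the directions that were badly resolved on the previous meshes.

---

**Algorithm 2** HALVE$(D,\sigma)$

(1) If $H=\mathbb R^n$, put $\tilde D=D$. If $H=L^2(\Omega_D)$, refine the cells $K\subset\Omega_D$ with $h_K>\sigma/(4C_{\rm b})$ until none is left. In that case let $\tilde D$ be the restriction of $D$ to the piecewise constants on the resulting mesh, identified isometrically with $\mathbb R^n$.

(2) Put $Y_0=0\in\mathbb R^{n\times n}$, $T=\lceil32C_{\rm m}^4\log(2n)\rceil$ and $\tau=\sigma/(16C_{\rm m})$.

(3) **For** $i=1,\dots,T$:

- Put $X_i=e^{Y_{i-1}/2}/(\operatorname{tr}e^{Y_{i-1}})^{1/2}$, and let $\mathbf g_i$ consist of the images under $\tilde D$ of the columns of $X_i$.
- Call REDUCE$(\mathbf g_i,\tau)$.
- With the new mesh $h$, put $Y_i=Y_{i-1}+(C_{\rm m}\sigma)^{-2}G_h$.

---

Here $G_h=\sum_KG_{h,K}$, where the symmetric positive semidefinite matrices $G_{h,K}$ are defined by $q^\top G_{h,K}q=\rho_h(K;\tilde Dq)^2$. None of these matrices will be assembled. On every mesh,

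$$\|G_h\|=\omega_h(\tilde D)^2,\qquad \rho_h(K;\mathbf g_i)^2=\frac{\operatorname{tr}(e^{Y_{i-1}}G_{h,K})}{\operatorname{tr}e^{Y_{i-1}}},\qquad \rho_h(\mathbf g_i)\le\omega_h(D). \tag{4.2}$$

**Lemma 4.2.** *If $\omega_h(D)\le\sigma$ on entry, then $\omega_h(D)\le\sigma/2$ on exit. Each call of REDUCE makes $O(1)$ passes, and $0\preceq Y_i\preceq T$.*

*Proof:* By Lemma 3.1(a), all meshes that occur satisfy $\omega_h(D)\le C_{\rm m}\sigma=16C_{\rm m}^2\tau$. With (4.2) and Lemma 4.1(a), this bounds the number of passes. It also shows that $\bar G_i:=Y_i-Y_{i-1}$ has spectrum in $[0,1]$. Hence $e^{\bar G_i}\preceq1+2\bar G_i$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{Y+G}\le\operatorname{tr}(e^Ye^G)$ for symmetric $Y,G$ [17, Section IX.3]. Since REDUCE ends with $\rho_h(\mathbf g_i)\le2\tau$, it gives

$$\operatorname{tr}e^{Y_i}\le\operatorname{tr}e^{Y_{i-1}}+2\operatorname{tr}(e^{Y_{i-1}}\bar G_i)\le\Big(1+\frac{8\tau^2}{C_{\rm m}^2\sigma^2}\Big)\operatorname{tr}e^{Y_{i-1}} .$$

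Consequently,

$$\|Y_T\|\le\log\operatorname{tr}e^{Y_T}\le\log n+\frac{8T\tau^2}{C_{\rm m}^2\sigma^2}.$$

Lemma 3.1(a) holds for each load separately, so $\bar G_T\preceq C_{\rm m}^2\bar G_i$ for all $i$. Summing gives $T\bar G_T\preceq C_{\rm m}^2Y_T$. On the final mesh we obtain

$$\omega_h(\tilde D)^2=C_{\rm m}^2\sigma^2\|\bar G_T\|\le\frac{C_{\rm m}^4\sigma^2\log n}{T}+8C_{\rm m}^2\tau^2\le\frac{\sigma^2}{16}.$$

This settles the case $H=\mathbb R^n$. If $H=L^2(\Omega_D)$, split a unit vector into its cell means on the mesh of step (1) and a remainder. By (3.3), the estimator of the remainder is at most $\sigma/4$. The triangle inequality completes the proof. □

Exact evaluation of the indicators of $\mathbf g_i$ would take $n$ solves. Sampling avoids this.

**Lemma 4.3.** *In the situation of Lemma 4.2, let $0<\delta'<1$. Numbers that satisfy (4.1) with probability at least $1-\delta'$ can be computed with $O\big(T^2\log(2\#\mathcal K_h/\delta')\big)$ solves on the current and earlier meshes, and as many applications of $\tilde D$ and $\tilde D^*$.*

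*Proof:* Let $\pi$ be the Taylor polynomial of $e^{x/2}$ of degree $10T$. Then $e^{-x/2}\pi(x)$ is the probability that a Poisson variable with mean $x/2$ is at most $10T$. By Markov's inequality it lies in $[0.95,1]$ for $0\le x\le T$. With $Y=Y_{i-1}$ we get

$$0.9\,e^Y\preceq\pi(Y)^2\preceq e^Y .$$

Draw new independent standard Gaussian vectors $\xi_1,\dots,\xi_\nu\in\mathbb R^n$, and set

$$q_l=\pi(Y)\xi_l,\qquad \varphi_K=\frac{\sum_l\rho_h(K;\tilde Dq_l)^2}{\sum_l\|q_l\|^2}.$$

For a positive semidefinite matrix $P$, the mean $\nu^{-1}\sum_l\xi_l^\top P\xi_l$ lies between $\frac34\operatorname{tr}P$ and $\frac54\operatorname{tr}P$, except with probability at most $2e^{-\nu/128}$ [18]. We apply this to $\pi(Y)^2$ and to all $\pi(Y)G_{h,K}\pi(Y)$, with

$$\nu=\big\lceil128\log\big(2(\#\mathcal K_h+1)/\delta'\big)\big\rceil .$$

By (4.2), with probability at least $1-\delta'$ every $\varphi_K$ lies between $0.54$ and $1/0.54$ times $\rho_h(K;\mathbf g_i)^2$.

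The weighted residuals are local linear functions of $g$ and $S_hg$. Applying this map and then its adjoint, we compute a product with $G_h$ by two solves. A product with $Y$ thus takes at most $2T$ solves, and each $q_l$ takes $10T$ such products. □

Given $\sigma_0\ge\omega_{h_0}(D)$ with $\sigma_0>0$, put $\sigma_j=2^{-j}\sigma_0$. Starting from $h_0$ and zero weights, let $h_j$ be the mesh after the call HALVE$(D,\sigma_{j-1})$. In the $l$-th use of Lemma 4.3 take $\delta'=\delta/(2l^2)$.

**Theorem 4.1.** *There are constants $c_1,C_1>0$, depending only on $\Omega$, $A$, $h_0$ and $m$, with the following property. For every family of loads $D$ and $0<\delta<1$, with probability at least $1-\delta$ we have, for all $j\ge1$,*

$$\omega_{h_j}(D)\le\sigma_j,\qquad |h_j|\le C_1\,N(D,c_1\sigma_j). \tag{4.3}$$

*On the same event, computing $h_j$ takes*

$$O\big(j\,\log^4(3jn\,\#\mathcal K_{h_j}/\delta)\big)$$

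*solves on meshes no finer than $h_j$. For $H=L^2(\Omega_D)$ this count holds with $n=1$, and moreover*

$$\|D^*E_{h_j}D\|\lesssim\|D^*E_kD\|\qquad\text{for all }k\in\mathcal H\text{ with }C_1|k|<|h_j|. \tag{4.4}$$

For $D=I$, the quantity in (4.4) is the true error $\|S-S_h\|_{L^2\to L^2}$.

*Proof:* The probability that (4.1) fails for the first time at the $l$-th evaluation is at most $\delta/(2l^2)$. So with probability at least $1-\delta$ it never fails. Lemma 4.2 and induction then give $\omega_{h_j}(D)\le\sigma_j$.

Let $c_1=\min\{1/(16C_{\rm m}^2),1/(2C_{\rm b})\}$ and suppose $\omega_k(D)\le c_1\sigma_j$. All calls of HALVE leading to $h_j$ have $\sigma\ge2\sigma_j$. By (4.2), each of their calls of REDUCE satisfies

$$\rho_k(\mathbf g_i)\le\omega_k(D)\le\frac{\sigma}{32C_{\rm m}^2}=\frac{\tau}{2C_{\rm m}} .$$

By Lemma 4.1(b), these calls mark at most $|k|/\theta$ cells altogether.

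A cell $K$ marked in step (1) of HALVE has $h_K>\sigma/(4C_{\rm b})\ge\omega_k(D)$. By (3.7) it is not contained in a cell of $k$, so it belongs to $\mathcal B_k$. There are at most $|k|$ such cells. Now (2.1) gives (4.3) with $C_1=C_{\rm cl}(1+1/\theta)$.

Each call of HALVE uses Lemma 4.3 $O(T)$ times, which gives the number of solves. In the $L^2$ case, the dimension in step (1) is at most $\#\mathcal K_{h_j}$.

Finally, $C_1|k|<|h_j|$ and (4.3) imply $\omega_k(D)>c_1\sigma_j\ge c_1\omega_{h_j}(D)$. Lemma 3.2 turns this into (4.4). □

**Remark 4.1.** Randomization is needed if $D$ is accessed only through products $Dq$ and $D^*g$. For $D=0$, a deterministic method satisfying (4.3) must return $h_0$. Suppose it forms fewer than $n$ products $Dq$, and choose a unit vector $q_0$ orthogonal to these $q$. Choose a unit load $g_0$, supported in a cell $K$ of $h_0$, that is orthogonal to $\mathbb P_m$ and to all $g$ used. The family $D=g_0q_0^\top$ gives the same answers, but $\omega_{h_0}(D)=h_K$. So the method fails for $\sigma_j<h_K$.

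## 5. The perturbed gradient method

For a budget $M\ge1$ and a tolerance $\tau>0$, we define MESH$(D,M,\tau)$ as follows. Run the process of Theorem 4.1 afresh, with $\sigma_0$ equal to $C_{\rm b}$ times the known bound for $\|D\|$. Interrupt it when a mesh $h_j$ with $\sigma_j\le\tau$ is complete, or when a mesh with $|h|>M$ appears. Return the last complete pair $(h_D,\sigma_D)=(h_j,\sigma_j)$, $j\ge0$.

On the event of Theorem 4.1,

$$|h_D|\le M,\qquad \omega_{h_D}(D)\le\sigma_D\le\tau+\frac2{c_1}\omega_k(D)\quad\text{whenever }C_1|k|\le M. \tag{5.1}$$

Indeed, if $\sigma_j>\tau$, then $|h_{j+1}|>M\ge C_1|k|$, and (4.3) forces $\omega_k(D)>c_1\sigma_j/2$.

The following algorithm keeps the acceptance test of [1]. We write $\Pi$ for the projection onto $Q_{\rm ad}$. The constant $c_2\in(0,1]$ is fixed in the proof of Theorem 5.1. The $l$-th call of MESH is run with failure probability $\delta/(2l^2)$.

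---

**Algorithm 3** Gradient method with operator-norm refinement

Inputs: $p_0\in Q_{\rm ad}$ and $\varepsilon,\delta\in(0,1)$. Set $p=p_0$, $h=h_0$, $M=1$, $\bar e=0$ and $\tau=c_2\mu\varepsilon$. Let $\sigma_Q$, $\sigma_Z$ be the initial bounds $\sigma_0$ for $D_Q$, $D_Z$.

(1) Compute $u_h(p)$, $z_h(p)$ and

$$p^+=\Pi\big(p-\tfrac1L\nabla\hat J_h(p)\big),\qquad \gamma=L\|p-p^+\|,\qquad e=C_{\rm r}\big(\sigma_Z\rho_h(g_h^u)+\sigma_Q\rho_h(g_h^z)\big).$$

(2) **If** $3\gamma+e\le\mu\varepsilon$, **then** STOP.

(3) **If** $e\le\gamma/4$, **then** set $p=p^+$ and go to (1).

(4) **If** $e>\bar e/2$, **then** double $M$. In either case set $\bar e=e$.

(5) Call MESH$(\cdot,M,\tau)$ for $D_Q$, $D_Z$ and the two fixed loads $g_h^u$, $g_h^z$. Replace $h$ by the overlay of the four meshes. Let $\sigma_Q$, $\sigma_Z$ be $C_{\rm m}$ times the bounds returned for $D_Q$, $D_Z$. Go to (1).

---

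A gradient step needs only the state and one adjoint state. If all calls of MESH succeed, Lemma 3.1(a) gives $e\ge C_{\rm r}\eta_h(p)$. We write $\Delta(p):=\hat J(p)-\hat J(p^*)$.

**Lemma 5.1.** *Let $p\in Q_{\rm ad}$ and $\|\nabla\hat J(p)-\nabla\hat J_h(p)\|\le e$. Then*

$$\|p-p^*\|\le(3\gamma+e)/\mu. \tag{5.2}$$

*If in addition $e\le\gamma/4$, then*

$$\Delta(p^+)\le\Delta(p)-\frac{\gamma^2}{4L},\qquad \Delta(p^+)\le\Big(1+\frac1{12\kappa}\Big)^{-1}\Delta(p). \tag{5.3}$$

*Proof:* The projection satisfies

$$\langle\nabla\hat J_h(p)-L(p-p^+),\,q-p^+\rangle\ge0\qquad\forall q\in Q_{\rm ad}.$$

We take $q=p^*$ and use $\|\nabla\hat J(p^+)-\nabla\hat J_h(p)\|\le\gamma+e$. This gives

$$\langle\nabla\hat J(p^+),p^+-p^*\rangle\le(2\gamma+e)\|p^+-p^*\| .$$

By strong convexity and the optimality of $p^*$,

$$\|p^+-p^*\|\le\frac{2\gamma+e}{\mu},\qquad \Delta(p^+)\le\frac{(2\gamma+e)^2}{2\mu}.$$

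The first bound and $\|p-p^+\|\le\gamma/\mu$ prove (5.2).

Now let $e\le\gamma/4$. The choice $q=p$ gives $\langle\nabla\hat J_h(p),p^+-p\rangle\le-\gamma^2/L$. Hence

$$\Delta(p^+)-\Delta(p)\le-\frac{\gamma^2}L+\frac{e\gamma}L+\frac{\gamma^2}{2L}\le-\frac{\gamma^2}{4L}.$$

Finally, $\Delta(p^+)\le3\gamma^2/\mu\le12\kappa\big(\Delta(p)-\Delta(p^+)\big)$. □

We compare the algorithm with the best mesh for the exact solution, whose size is

$$N^*(t):=\min\{|k|:k\in\mathcal H,\ \eta_k^*\le t\}.$$

Let $n$ be the largest finite dimension among the domains of $D_Q$ and $D_Z$, with $n=1$ if both are $L^2$ spaces.

**Theorem 5.1.** *Assume (2.4), and case (L) or (N). Put*

$$\bar N:=N^*(c_2\mu\varepsilon)+\mu^{-1/s_0},\qquad \Lambda:=\log\frac{3n\kappa}{\varepsilon\delta}.$$

*With probability at least $1-\delta$, the following hold.*

*(a) Algorithm 3 stops, and its output satisfies $\|p-p^*\|\le\varepsilon$.*

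*(b) Every mesh on which a problem is solved has $O(\bar N)$ cells.*

*(c) The dimensions of all discrete problems solved, counted with repetition, add up to $O\big((\kappa\Lambda+\Lambda^6)\bar N\big)$.*

*The constant $c_2$ and the implied constants depend only on the quantities listed in Section 2. In particular, they are independent of $\dim Q$ and $\dim Z$.*

*Proof:* With probability at least $1-\delta$ all calls of MESH succeed, and we work on this event. By induction with (3.9) and (5.3), all iterates satisfy $\hat J(p)\le\hat J(p_0)$, and $e$ bounds the gradient error. Thus (5.2) gives the accuracy at termination.

*Gradient steps.* When a step is taken, test (2) has failed and $e\le\gamma/4$. Hence $\gamma>\mu\varepsilon/4$, and (5.3) gives $\Delta(p)\ge\mu^2\varepsilon^2/(64L)$. Since $\Delta(p_0)\le\hat J(p_0)\lesssim1$, the contraction in (5.3) allows only $O(\kappa\Lambda)$ such steps.

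*The budget.* Whenever step (4) is reached, we have $\gamma<4e$. The failure of test (2), estimate (5.2) and Lemma 3.3 then give

$$\frac{\mu\varepsilon}{13}<e\lesssim1,\qquad \|g_h^u-g_*^u\|+\|g_h^z-g_*^z\|\lesssim e+\|p-p^*\|\lesssim\frac e\mu . \tag{5.4}$$

Let $k$ attain $N^*(\tau)$. By (3.5) there is a mesh $k_0$ with

$$\omega_{k_0}(D_Q)+\omega_{k_0}(D_Z)\le c_2\mu,\qquad |k_0|\lesssim(c_2\mu)^{-1/s_0}.$$

Put $M^*=C_1\max\{|k|,|k_0|\}$.

Suppose that the current mesh was built in step (5) with $M\ge M^*$, from loads $\bar g^u$, $\bar g^z$, and that step (4) is reached again. Then (5.4) holds for the present loads with $e$, and for $\bar g^u$, $\bar g^z$ with $\bar e$. In the following estimates the hidden constants do not depend on $c_2$.

We apply (5.1) with $k$ and with $k_0$. Since $\tau\le c_2\mu$,

$$\sigma_Z\lesssim\tau+\omega_k(D_Z),\qquad \sigma_Z\lesssim c_2\mu .$$

Also $\rho_h(\bar g^u)\lesssim\tau+\rho_k(\bar g^u)$, by (5.1) and Lemma 3.1(a). The estimators are seminorms in the load, so (3.3) and (5.4) yield

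$$\rho_h(g_h^u)\lesssim\rho_k(g_*^u)+\tau+\frac{e+\bar e}{\mu}.$$

We multiply the first term by the first bound for $\sigma_Z$, and the other terms by the second. As $\rho_k(g_*^u)\lesssim1$, we obtain

$$\sigma_Z\rho_h(g_h^u)\lesssim\omega_k(D_Z)\rho_k(g_*^u)+\tau+c_2(e+\bar e).$$

The product $\sigma_Q\rho_h(g_h^z)$ is treated in the same way. Since $\eta_k^*\le\tau<13c_2e$, we conclude that

$$e\le C_2\,c_2\,(e+\bar e)$$

with $C_2\ge1$ independent of $c_2$. We fix $c_2=1/(3C_2)$. Then $e\le\bar e/2$, and $M$ is not doubled.

Consequently $M\le2\max\{1,M^*\}\lesssim\bar N$ throughout. Every mesh on which we solve has $|h|\le4M$, which proves (b).

*Termination and cost.* While $M$ is unchanged, the values of $e$ at successive visits of step (4) are at least halved. By (5.4), step (5) is executed $O(\Lambda)$ times for each value of $M$. With the bound on the gradient steps, this proves termination and hence (a).

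By (3.5), all mesh sizes involved are polynomial in $1/\tau$. So their logarithms, and the number of values of $M$, are $O(\Lambda)$. A call of MESH makes $O(\Lambda)$ calls of HALVE. By Theorem 4.1 it needs $O(\Lambda^5)$ solves of dimension $O(M)$. Summing over the powers of two taken by $M$ gives $O(\Lambda^6\bar N)$. Step (1) is executed $O(\kappa\Lambda+\Lambda^2)$ times, and (c) follows. □

To turn the theorem into rates, we need comparison meshes. For the Laplacian they exist on every Lipschitz polyhedron.

**Lemma 5.2.** *If $A$ is the identity matrix, then $N(I,t)\lesssim t^{-d}$ for $0<t\le1$.*

*Proof:* Let $r$ be the distance to the union of the $(d-2)$-dimensional faces of $h_0$ on $\partial\Omega$. Let $v=Sg$ with $\|g\|\le1$. On a Lipschitz domain we have $\|v\|_{H^{3/2}}\lesssim1$ [19]. We also have the Hardy inequality $\|\operatorname{dist}(\cdot,\partial\Omega)^{-2/5}w\|\lesssim\|w\|_{H^{2/5}}$ [20, Section 1.4]. Hence $\|r^{-2/5}\nabla v\|\lesssim1$.

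A ball about $x\in\Omega$ whose radius is a small fixed multiple of $r(x)$ meets at most one boundary face. The interior or flat-boundary $H^2$ estimate bounds $\|\nabla^2v\|$ on the concentric ball of half the radius by a multiple of $\|g\|+r(x)^{-1}\|\nabla v\|$ on the full ball. Here both balls are intersected with $\Omega$. Summing over a covering with bounded overlap gives $\|r^{3/5}\nabla^2v\|\lesssim1$.

Put $r_K=\max_Kr$. Refine all cells with $h_K>t\,r_K^{3/5}$ until none is left, and call the result $k$. A marked cell of generation $\ell$ has size $h_K\simeq\lambda_\ell:=2^{-\ell/d}$ and lies in $\{r<(h_K/t)^{5/3}\}$. Since $|\{r<\varrho\}\cap\Omega|\lesssim\min\{1,\varrho^2\}$ and $10/3>d$, the process ends, and (2.1) gives

$$|k|\lesssim\sum_{\ell\ge0}\lambda_\ell^{-d}\min\{1,(\lambda_\ell/t)^{10/3}\}\lesssim t^{-d}.$$

Let $U_K$ be the patch of $K\in\mathcal K_k$. We estimate the gradient of the Scott–Zhang interpolation error on $K$. If $r_K\ge2\operatorname{diam}U_K$, it is bounded by a multiple of

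$$h_K\|\nabla^2v\|_{U_K}\lesssim t\,\|r^{3/5}\nabla^2v\|_{U_K}.$$

Otherwise $r\lesssim h_K$ on $U_K$ and $h_K^{2/5}\lesssim t$. It is then bounded by a multiple of

$$\|\nabla v\|_{U_K}\lesssim t\,\|r^{-2/5}\nabla v\|_{U_K}.$$

Thus $\|E_kg\|_V\lesssim t$, and $\omega_k(I)\lesssim t$ by Lemma 3.2. Rescaling $t$ finishes the proof. □

We say that a family or a load *has rate $s>0$* if $N(D,t)=O(t^{-1/s})$ as $t\to0$.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, let $g_*^u$, $g_*^z$, $D_Q$, $D_Z$ have rates $s_u$, $s_z$, $s_Q$, $s_Z$, and put*

$$s=\min\{s_u+s_Z,\ s_z+s_Q\}.$$

*With probability at least $1-\delta$, Algorithm 3 reaches the accuracy $\varepsilon$ with $O(\varepsilon^{-1/s})$ cells and $O(\Lambda^6\varepsilon^{-1/s})$ accumulated unknowns. The constants now also depend on $\mu$, $L$, and the four rates with their constants. For the Laplacian one may always take $s_Q=s_Z=1/d$ and $s_u,s_z\ge1/d$, so that $s\ge2/d$.*

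*Proof:* Overlay the best meshes with $|k|\le N$ for the four factors. By Lemma 3.1(a), the overlay has $\eta_k^*=O(N^{-s})$ and $|k|\le4N$. Now apply Theorem 5.1. The last assertion follows from Lemma 5.2 and $\omega_k(D)\le\|D\|\,\omega_k(I)$. □

**Remark 5.1.** For the Laplacian, the corollary covers a distributed control with box constraints on a nonconvex polyhedron. The $L^2$ error of the control gains a full power $N^{-1/d}$ over the energy rate $\min\{s_u,s_z\}$, for every polynomial degree. The algorithm is not told where the singularities are.

**Remark 5.2.** The gain over summed estimators can be polynomial in the dimension. Take the Laplacian, $f=0$, $m=1$ and a fixed $\alpha>0$. Let $Q=Z\subset L^2(\Omega)$ be the piecewise constants on a uniform mesh with $n$ cells, let $B$ be the inclusion, and let $C=B^*$. The normalized characteristic functions $\chi_i$ satisfy $\sum_i\chi_i^2\simeq n$. On any mesh with $N$ cells, the product estimator of [2] is at least

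$$\sum_i\rho_h(\chi_i)^2\gtrsim n\sum_K|K|^{1+2/d}\gtrsim n\,N^{-2/d}.$$

It falls below $\varepsilon$ only if $N\gtrsim(n/\varepsilon)^{d/2}$. For bounded data, Algorithm 3 uses $O(\varepsilon^{-d/2})$ cells for every $n$.

## 6. Conclusion

One mesh can be adapted optimally to a whole ball of loads, with polylogarithmically many solves. Product estimates for the parameter error can therefore be used with large or infinite numbers of parameters and observations. The resulting gradient method needs neither a convex domain nor a fine initial mesh.

The result has several limits. We count the unknowns of exactly solved discrete problems, so quadrature, inexact solvers and the cost of applying $B$, $C$ and $\Pi$ are not included. The constants and the powers of $\Lambda$ have not been optimized, and the bound without logarithms asked for in [1] is not proved here. For a nonlinear state equation we use the full $L^2$ family. With elements of higher degree and few smooth observations, a smaller family might give a better rate. Diffusion coefficients that depend on the state or on the parameter are not treated.
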